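# The Worst-Case Speed-up of Fixed-Temperature Simulated Annealing with Extended Neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated Annealing (SA) is often given an extended neighbourhood in the hope that long moves will shorten the search. This paper asks how much gain can be guaranteed when nothing is known about the cost function. The temperature is fixed and infeasible configurations are allowed. Performance is measured by the search time, the time scale on which the probability of not having found a global minimum eventually decays. Suppose that standard SA has search time at most $t$ on a regular configuration graph, and that each configuration at distance $k$ is generated with probability $g(k)$, where $g$ is non-increasing. The paper first shows that the worst-case search time is then of order

$$t\Big/\Big(\sum_{k\le\lceil\sqrt t\,\rceil}\sqrt{g(k)}\Big)^2 .$$

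The upper bound has an absolute constant. The lower bound holds for $t$ at least eight times the degree, with a constant depending on the degree. The paper then optimizes over all generation probabilities on a vertex-transitive graph. Up to factors depending only on the degree, the best worst-case search time is the expected number of distinct vertices visited by $t$ steps of simple random walk. Hence, on an infinite vertex-transitive graph, an unbounded speed-up can be guaranteed if and only if the graph is recurrent.

KEYWORDS — Simulated Annealing, Neighbourhood Size, Algorithm Analysis, Random Walk.

## 1 Introduction

SA [1] searches for a minimum of a cost function by generating random moves and accepting them according to the Metropolis rule [2]. It needs almost no knowledge of the problem, but it can be slow. One remedy is to let it generate distant configurations as well as adjacent ones.

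This remedy was studied by Yao [3]. He compared the probabilities of travelling along a path to a global minimum within as many steps as the path has edges. He concluded that a larger neighbourhood is better, provided the minimum is far enough away. He also proposed drawing the length of a move from a density such as the Normal, exponential or Cauchy, and asked which density is best.

A direct run along a long path is very unlikely, so this comparison does not determine the running time. Long moves cross barriers and plateaus quickly, but most of them are wasted in a narrow valley. Since SA is meant for problems about which little is known, it is natural to ask what remains of the gain in the worst case. *If standard SA needs time $t$, what time can an extended neighbourhood guarantee, whatever the cost function?*

This paper answers the question at a fixed temperature, for the search time defined in Section 2 and up to factors depending on the degree of the configuration graph. For a generation probability that does not increase with distance, the guaranteed speed-up is given by an explicit sum of square roots. On a vertex-transitive graph, the best guaranteed speed-up is the expected number of visits of a $t$-step random walk to its starting point. Thus $t$ can be reduced to order $\sqrt t$ on $\mathbb Z$ and to order $t/\log t$ on $\mathbb Z^2$, but only by a constant factor on $\mathbb Z^d$ for $d\ge3$.

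Section 2 gives the model and reviews earlier work. Section 3 proves a comparison inequality between extended and standard SA. Section 4 derives the speed-up of a given generation function and shows that it is sharp. Section 5 finds the best generation probability and gives several corollaries. Section 6 concludes the paper.

## 2 A Brief Review of Simulated Annealing with Extended Neighbourhood

The configuration space is a connected graph on a finite or countable set $S$, in which every configuration has $\Delta\ge1$ neighbours. Write $d_{XY}$ for the graph distance and $D\le\infty$ for the diameter.

A *landscape* consists of a finite set $\Omega\subseteq S$ of feasible configurations and a non-constant cost function $c$ on $\Omega$. Its set of global minima is $S^*$. Fix a temperature $T>0$ and put

$$w_X=\exp(-c_X/T),\qquad \pi_X=w_X\Big/\sum_{Y\in\Omega}w_Y .$$

Any positive weights that are not all equal arise in this way, so we may describe a landscape by its weights.

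A *generation probability* is an array $q_{XY}\ge0$, $X\ne Y$, with $\sum_Yq_{XY}\le1$. It does not depend on the landscape. SA has the transition probabilities

$$P_q(X,Y)=q_{XY}\min\{1,w_Y/w_X\},\qquad X,Y\in\Omega,\ X\ne Y, \tag{1}$$

and otherwise stays where it is. In particular, infeasible configurations are rejected.

A *generation function* is a non-increasing function $g$ on the positive integers, with $g(1)>0$, such that $q_{XY}=g(d_{XY})$ is a generation probability. If $D<\infty$, we set $g(k)=g(D)$ for $k>D$. The chain $P_g$ is reversible with respect to $\pi$. Standard SA (SSA) generates each neighbour with probability $1/\Delta$, and its chain is denoted by $P_0$.

Let $\tau$ be the first time $n\ge0$ at which the chain is in $S^*$. Let $\rho$ be the spectral radius of $P_q$ restricted to $\Omega\setminus S^*$, so that $\max_X Prob_X\{\tau>n\}=(\rho+o(1))^n$. The *search time* is $t_q=1/(1-\rho)$, and that of SSA is $t_0$. The spectral radius of a non-negative matrix lies between its largest diagonal entry and its largest row sum. Applying this to the restricted matrix and to the sum of its powers gives

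$$\max_{X\in\Omega\setminus S^*}\frac1{1-P_q(X,X)}\ \le\ t_q\ \le\ \max_{X\in\Omega}E_X\tau . \tag{2}$$

For symmetric $q$, the spectral theorem also gives

$$Prob_X\{\tau>n\}\le\pi_X^{-1/2}\exp(-n/t_q). \tag{3}$$

The *relaxation time* of a reversible chain $P$ is the reciprocal of the second smallest eigenvalue of $I-P$. See [4] for background.

Throughout the paper, $t$ is a positive integer. The object of study is

$$W_q(t)=\sup\{t_q:\ \text{landscapes with }t_0\le t\}. \tag{4}$$

We call $t/W_q(t)$ the *guaranteed speed-up* of $q$. For a generation function we put

$$\sigma_g(t)=\Big(\sum_{k=1}^{\lceil\sqrt t\,\rceil}\sqrt{g(k)}\Big)^2 . \tag{5}$$

Earlier work on long moves is of three kinds.

The first kind concerns special limits or special landscapes. Hajek's criterion [5] governs the limit $T\to0$ on a fixed landscape. Cauchy moves were advocated by Szu and Hartley [6]. Gains from long moves were shown for particular functions by Mühlenbein and Zimmermann [7], and for mixtures of log-concave modes by Guan and Krone [8]. Harmonic step lengths, which reappear in Section 5, are known from blind search on the integers [9] and from Kleinberg's small-world model [10].

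The second kind is the direct comparison of chains [11, 12], which applies to every landscape. Comparing transitions one by one gives $t_g\le t_0/(\Delta g(1))$. This is never a speed-up, since $\Delta g(1)\le1$.

The third kind derives a spectral gap for a jump process on $\mathbb R^d$ from a local Poincaré or isoperimetric inequality [13, 14, 15, 16]. The closest work is that of Andrieu and Power [16]. They split a test function into a smoothed part and a remainder and relate the two to a resolvent. Theorem 3.1 below has the same outline. Their smoothing is a linear averaging, and the results of [13, 14, 15, 16] for Metropolis and other jump chains impose regularity conditions on the density. Here the weights are arbitrary and the smoothing is non-linear. It combines a pointwise gradient in the spirit of Hajłasz [17] with McShane's formula for Lipschitz extension [18]. To our knowledge, neither the order of (4) nor its connection with recurrence has been determined before.

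## 3 Analysis of the Extended Neighbourhood along Paths

Fix a landscape, a generation function $g$ and an integer $L\ge1$, and put

$$A=\sum_{k=1}^L\sqrt{g(k)} .$$

Inner products and norms in this section and the next are those of $\ell^2(\pi)$. Choose a total order $\prec$ on $\Omega$ such that $X\prec Y$ implies $w_X\le w_Y$. For $f:\Omega\to\mathbb R$, define $u\ge0$ by

$$u(X)^2=\sum_{Y\succ X}g(d_{XY})\,(f(X)-f(Y))^2 . \tag{6}$$

The moves counted in (6) are always accepted. Hence

$$\langle f,(I-P_g)f\rangle=\|u\|^2 . \tag{7}$$

We first consider a single path.

**Lemma 3.1** *Let $X_0,\dots,X_n$, $n\ge1$, be a path of distinct feasible configurations. Then*

$$A\,|f(X_n)-f(X_0)|\ \le\ 8\sum_{0<i<n}u(X_i)+4L\,\big(u(X_0)+u(X_n)\big). \tag{8}$$

*Proof:* Put $a(k)=\sqrt{g(k)}$ for $k\le L$ and $a(k)=0$ for $k>L$. Define

$$\varphi(k)=\frac{a(k)-a(2k)}{k}\ \ge0 .$$

We need three properties of $\varphi$:

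$$\varphi(k)\le\frac{a(k)}k,\qquad \sum_{k\ge1}k\varphi(k)\ge\frac A2,\qquad \sum_{k\ge j}\varphi(k)\le a(j). \tag{9}$$

The first is clear. The second holds because the sum equals $\sum_{k\text{ odd}}a(k)$ and $a$ is non-increasing. For the third, write $a(k)-a(2k)$ as a telescoping sum to get

$$\sum_{k\ge j}\varphi(k)\ \le\ \sum_{m\ge j}\big(a(m)-a(m+1)\big)\sum_{m/2<k\le m}\frac1k\ \le\ a(j).$$

The inner sum is at most 1, since it has $\lceil m/2\rceil$ terms, each at most $1/(\lfloor m/2\rfloor+1)$.

Write $f_i=f(X_i)$ and $u_i=u(X_i)$. Extend the sequence by $f_i=f_0$ for $i<0$ and $f_i=f_n$ for $i>n$. For every $k\ge1$,

$$k(f_n-f_0)=\sum_{i\in\mathbb Z}(f_{i+k}-f_i).$$

Multiply by $\varphi(k)$, sum over $k$, and collect the terms that involve the same pair of configurations. This gives

$$\frac A2\,|f_n-f_0|\ \le\sum_{0\le i<j\le n}\kappa(i,j)\,|f_j-f_i|, \tag{10}$$

where, by (9), for $0<i<j<n$ in the first line and for interior $i,j$ in the second,

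$$\begin{aligned}
\kappa(i,j)&=\varphi(j-i)\le \frac{a(j-i)}{j-i},\\
\kappa(0,j)&=\sum_{k\ge j}\varphi(k)\le a(j),\qquad \kappa(i,n)=\sum_{k\ge n-i}\varphi(k)\le a(n-i),\\
\kappa(0,n)&=\sum_{k\ge n}(k-n+1)\varphi(k)\le\sum_{j\ge n}a(j)\le La(n).
\end{aligned}$$

For $i\ne j$, put $b(i,j)=a(|j-i|)\,|f_j-f_i|$. We have $d_{X_iX_j}\le|j-i|$, the function $g$ is non-increasing, and the $X_j$ are distinct. Therefore (6) gives

$$\sum_{j:\,X_j\succ X_i}b(i,j)^2\le u_i^2 . \tag{11}$$

In particular, $b(i,j)\le u_i+u_j$.

Let $U=\sum_{0<i<n}u_i$. Assign each interior pair to its $\prec$-smaller member. By (11) and the Cauchy–Schwarz inequality, the interior pairs contribute at most $(2\sum_kk^{-2})^{1/2}U\le2U$ to (10).

Since $b(0,j)=0$ for $j>L$, the pairs $(0,j)$ with $0<j<n$ contribute at most $U+Lu_0$. Likewise, the pairs $(i,n)$ with $0<i<n$ contribute at most $U+Lu_n$. The pair $(0,n)$ contributes at most $L(u_0+u_n)$. The total is $4U+2L(u_0+u_n)$, which proves (8).

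Q.E.D.

Inequality (8) holds on all paths at once, with the same function $u$. This lets us pass to the whole configuration space without counting how often paths overlap.

Let $Z$ be either $\emptyset$ or $S^*$. Let $K_g$ and $K_0$ be the matrices $I-P_g$ and $I-P_0$ with the rows and columns of $Z$ deleted. Functions on $\Omega\setminus Z$ are extended by zero, and $\succeq$ denotes the order of quadratic forms.

**Theorem 3.1** *For every landscape, every generation function $g$ and every integer $L\ge1$,*

$$K_g\ \succeq\ \frac{A^2}{48}\,K_0\,(I+L^2K_0)^{-1}. \tag{12}$$

*The same holds if $P_0$ is replaced by any $\pi$-reversible chain on $\Omega$ that moves only between neighbours.*

*Proof:* Let $f$ vanish on $Z$. Give the edge between feasible neighbours $X$ and $Y$ the length $4(u(X)+u(Y))/A$. Let $\delta$ be the resulting shortest-path distance within $\Omega$, which is infinite between different components. Put $\eta=4Lu/A$. By Lemma 3.1,

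$$|f(X)-f(Y)|\le\delta(X,Y)+\eta(X)+\eta(Y). \tag{13}$$

Define

$$F(X)=\min_{Y\in\Omega}\{f(Y)+\eta(Y)+\delta(X,Y)\}.$$

Taking $Y=X$ shows that $F\le f+\eta$, and (13) shows that $F\ge f-\eta$. Hence

$$\|f-F\|^2\le16L^2\|u\|^2/A^2 . \tag{14}$$

By the triangle inequality for $\delta$, feasible neighbours satisfy $|F(X)-F(Y)|\le4(u(X)+u(Y))/A$. Since $\pi$ is stationary for $P_0$,

$$\langle F,(I-P_0)F\rangle\le\frac12\sum_{X,Y}\pi_XP_0(X,Y)\,\frac{32\,(u(X)^2+u(Y)^2)}{A^2}=\frac{32\|u\|^2}{A^2}. \tag{15}$$

Next, $F$ vanishes on $Z$. Indeed, if $Z=S^*$ and $X\in S^*$, then every $Y\succ X$ also lies in $S^*$. Thus $u(X)=0$ and $F(X)=f(X)=0$.

Finally, diagonalizing $K_0$ shows that

$$\langle f,K_0(I+L^2K_0)^{-1}f\rangle=\min_{h|_Z=0}\big\{\langle h,K_0h\rangle+L^{-2}\|f-h\|^2\big\}.$$

Take $h=F$. By (14), (15) and (7), the right-hand side is at most $48\langle f,K_gf\rangle/A^2$.

Q.E.D.

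## 4 The Speed-up of a Given Generation Function

### 4.1 The guarantee

Theorem 3.1 controls both the search time and the probability of success within a given number of steps.

**Theorem 4.1** *Let $g$ be a generation function. The following statements hold on every landscape.*

*(a) If $t_0\le t$, then $t_g\le144\,t/\sigma_g(t)$. The same holds with relaxation times in place of search times.*

*(b) Let the initial configuration be drawn from $\pi$, and let $0<\varepsilon<1$. For every integer $n\ge288\,t/(\varepsilon\sigma_g(t))$,*

$$Prob^{\,g}\{0<\tau\le n\}\ \ge\ (1-\varepsilon)\,Prob^{\,SSA}\{0<\tau\le t\}. \tag{16}$$

*Proof:* Take $L=\lceil\sqrt t\,\rceil$. Then $t\le L^2\le2t$ and $A^2=\sigma_g(t)$.

(a) The function $\lambda/(1+L^2\lambda)$ is increasing. By (12) and the min–max principle, the $j$-th smallest eigenvalues satisfy

$$\frac1{\lambda_j(K_g)}\le\frac{48}{A^2}\Big(\frac1{\lambda_j(K_0)}+L^2\Big).$$

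Use $j=1$ and $Z=S^*$ for the search time. Use $j=2$ and $Z=\emptyset$ for the relaxation time.

(b) Take $Z=S^*$, and let $\mathbf 1$ be the indicator of $\Omega\setminus S^*$. For either chain,

$$p(j):=Prob\{0<\tau\le j\}=\langle\mathbf 1,(I-(I-K)^j)\mathbf 1\rangle .$$

By stationarity, $Prob\{\tau=j+1\}\le Prob\{\tau=j\}$, so $p$ is concave. Let $\nu$ be a geometric random variable on $\{0,1,\dots\}$ with mean $n$. Jensen's inequality gives

$$p_g(n)\ge E\,p_g(\nu)=\langle\mathbf 1,\,nK_g(I+nK_g)^{-1}\mathbf 1\rangle . \tag{17}$$

Put $B=L^2K_0$ and $\gamma=nA^2/(48L^2)\ge3/\varepsilon$. By (12), $nK_g\succeq\gamma B(I+B)^{-1}$. Inversion reverses the order of positive definite matrices, so

$$nK_g(I+nK_g)^{-1}\succeq\gamma B\,(I+(\gamma+1)B)^{-1}. \tag{18}$$

For $\lambda\in[0,2]$ and $y=L^2\lambda$, we have

$$\frac{\gamma y}{1+(\gamma+1)y}\ \ge\ \frac{\gamma}{\gamma+3}\min\{1,2y\}\ \ge\ (1-\varepsilon)\big(1-(1-\lambda)^{2L^2}\big).$$

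Apply this to the eigenvalues of $K_0$. With (17) and (18), it gives $p_g(n)\ge(1-\varepsilon)p_0(2L^2)\ge(1-\varepsilon)p_0(t)$.

Q.E.D.

### 4.2 Sharpness

The worst landscape is a narrow valley joining two wells. Its floor is highest where $g$ is largest.

**Theorem 4.2** *For every generation function $g$ and every $t\ge8\Delta$,*

$$\frac{t}{64\Delta\,\sigma_g(t)}\ \le\ W_g(t)\ \le\ \frac{144\,t}{\sigma_g(t)} . \tag{19}$$

*Proof:* The upper bound is Theorem 4.1(a). For the lower bound, take

$$L=\big\lfloor\sqrt{t/(8\Delta)}\big\rfloor,\qquad A=\sum_{k\le L}\sqrt{g(k)},\qquad \alpha=A/L .$$

Let $l=\min\{L,D\}$, and let $\Omega=\{X_0,\dots,X_l\}$ be a shortest path of length $l$. Note that $g(l)=g(L)\le\alpha^2$. Give the path the weights

$$w_0=1,\qquad w_l=2,\qquad w_i=\frac{\alpha}{L\max\{\sqrt{g(i)},\alpha\}}\quad(0<i<l).$$

The only global minimum is $X_l$. The interior weights are at most $1/L$, so $\sum_{i<l}w_i\le2$. Also,

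$$\sum_{0<i<l}\frac1{w_i}\le\frac L\alpha(A+L\alpha)=2L^2 .$$

On this landscape SSA is a birth-and-death chain. Its mean passage time from $X_i$ to $X_{i+1}$ is

$$\frac{\Delta\sum_{j\le i}w_j}{\min\{w_i,w_{i+1}\}} .$$

If $l\ge2$, each minimum is an interior weight, and each interior weight is used at most twice. The passage times therefore sum to at most $8\Delta L^2\le t$. If $l=1$, the passage time is $\Delta\le t$. By (2), $t_0\le t$.

The chain $P_g$ leaves $X_0$ with probability

$$\sum_{0<i<l}g(i)w_i+g(l)\ \le\ \frac\alpha L\sum_{i\le L}\sqrt{g(i)}+\alpha^2=\frac{2A^2}{L^2}.$$

By (2), $t_g\ge L^2/(2A^2)$. Finally, $L^2\ge t/(32\Delta)$ and $A^2\le\sigma_g(t)$.

Q.E.D.

The factor $\Delta$ arises because SSA itself wastes moves in the valley. If the baseline is the best reversible nearest-neighbour chain on the landscape, the same proof works with 2 in place of $\Delta$. Both constants in (19) are then absolute.

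On an infinite graph, the minimum in this example is at distance $\lfloor\sqrt{t/(8\Delta)}\rfloor$ from $X_0$. The lower bound therefore cannot be avoided by assuming that the minimum is far away.

### 4.3 Dependence on the initial configuration

For a prescribed initial configuration $X$, Theorem 4.1(a) and (3) give success with probability at least $1/2$ within $O\big(t\log(2/\pi_X)/\sigma_g(t)\big)$ steps. The next example shows that the logarithm cannot simply be dropped, even in the plane. A related sensitivity of mixing times was found by Ding and Peres [19].

On $\mathbb Z^2$, generate uniformly among the 12 points at distance 1 or 2. Let $h$ be large, let $J+1=\lfloor1.1^{h-4}/3\rfloor$, and put

$$\Omega=\{(4j+i,\,2j):0\le i\le h,\ 0\le j\le J\}.$$

For $i<h$ the cost is $-(h+1)j-i$. The points with $i=h$ share a lower cost and are the global minima.

Consider first the limit $T\to0$. SSA moves right along its row, and its mean hitting time is at most $4h$ from every start.

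Start the extended chain at the origin. While $i<h-4$ and $j<J$, its accepted moves change $i$ by $+1$, by $+2$ or, if $i\ge4$, by $-4$. Each has probability $1/12$, and only the last changes the row. Since $1.1+1.1^2+1.1^{-4}<3$, the quantity $1.1^i$ has non-positive drift for $i\ge4$. Its drift is at most 1 for $i<4$. The probability of reaching $i\ge h-4$ within $J$ steps is therefore at most $(J+1)/1.1^{h-4}\le1/3$.

By continuity, at a small positive temperature SSA has mean hitting time at most $5h$ from every start. The extended chain, started at the origin, fails for exponentially many steps in $h$ with probability at least $1/2$.

## 5 The Best Generation Probability

### 5.1 Preliminaries

From now on the configuration graph is vertex-transitive. Examples are lattices, hypercubes and the usual graphs on permutations. Fix $O\in S$, and let $V(k)$ be the number of configurations within distance $k$ of $O$. Let $M$ be the transition matrix of simple random walk on $S$, and put

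$$G(t)=\sum_{n=0}^tM^n(O,O),\qquad H(L)=\sum_{j=1}^L\frac j{V(j)} .$$

Let $R(t)$ be the expected number of distinct configurations visited by the walk up to time $t$. A configuration first visited by time $t$ receives on average at most $G(t)$ visits by time $t$, and at least $G(t)$ visits by time $2t$. Hence

$$\frac{t+1}{G(t)}\le R(t)\le\frac{2t+1}{G(t)} . \tag{20}$$

The next estimate uses the spectral embedding argument of Lyons and Oveis Gharan [20, Theorem 1.7]. We repeat the argument for completeness.

**Proposition 5.1** $G(t)\le16\Delta\,\big(1+3H(\lceil\sqrt t\,\rceil)\big)$.

*Proof:* Work in $\ell^2(S)$ with counting measure. Let $\mu$ be the spectral measure of $I-M$ at $O$, and let $\Pi$ be the spectral projection for $[0,\delta]$. By transitivity, $\Pi(X,X)=\mu([0,\delta])=:m$ for all $X$.

The vectors $\Psi_X=\Pi1_X$ satisfy $\|\Psi_X-\Psi_Y\|^2=2m-2\Pi(X,Y)$. The average of this quantity over the neighbours $Y$ of $X$ is $2\langle(I-M)\Pi1_X,1_X\rangle\le2\delta m$. It is therefore at most $2\Delta\delta m$ on each edge.

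Suppose $2\Delta\delta k^2\le1$. The triangle inequality then gives $\Pi(O,Y)\ge m/2$ whenever $d_{OY}\le k$. Since $m=\sum_Y\Pi(O,Y)^2\ge V(k)m^2/4$, we get $\mu([0,\delta])\le4/V(k)$.

Now

$$G(t)\le\int\min\{t+1,\,2/\lambda\}\,d\mu(\lambda)\le\int_0^{t+1}\mu([0,2/y])\,dy . \tag{21}$$

On the interval $4\Delta k^2\le y<4\Delta(k+1)^2$, the integrand is at most $4/V(k)$. Only $k\le\lceil\sqrt t\,\rceil$ can occur. Thus $G(t)\le16\Delta\sum_{k=0}^{\lceil\sqrt t\,\rceil}(2k+1)/V(k)$, which gives the claim.

Q.E.D.

Consider the following way of generating a move. Draw a radius $j\le L$ with probability $j/(V(j)H(L))$, and then draw a uniform configuration in the ball of radius $j$. Each configuration at distance $k\ge1$ is generated with probability

$$h_L(k)=\frac1{H(L)}\sum_{j=k}^L\frac j{V(j)^2}. \tag{22}$$

This is non-increasing in $k$. On a finite graph, the convention of Section 2 can only increase its values beyond the diameter.

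**Proposition 5.2** $\big(\sum_{k=1}^L\sqrt{h_L(k)}\big)^2\ge H(L)/6$.

*Proof:* We have $k^2\sum_{j\ge k}j^{-3}\le3/2$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{j=k}^L\frac k{jV(j)}\le\sqrt{\tfrac32\,H(L)\,h_L(k)} .$$

Sum over $k\le L$. The left-hand side becomes $\sum_{j\le L}(j+1)/(2V(j))\ge H(L)/2$.

Q.E.D.

### 5.2 The optimal speed-up

One obstacle to a speed-up is a hole in a flat landscape. Every generation probability must pay the cost of climbing out once, while SSA pays it about $G(t)$ times because it keeps falling back. The main theorem says that, up to a factor of order $\Delta$, no landscape presents a greater obstacle.

**Theorem 5.1** *Let the configuration graph be vertex-transitive, and let $t\ge1$.*

*(a) Every generation probability $q$, symmetric or not, satisfies*

$$W_q(t)\ge2^{-13}\,\frac t{G(t)} .$$

*(b) Let $g$ make a move of SSA with probability $1/2$, and otherwise use (22) with $L=\lceil\sqrt t\,\rceil$. Then*

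$$W_g(t)\le2^{17}\Delta\,\frac t{G(t)} .$$

*By (20), $\inf_qW_q(t)$ therefore lies between absolute constant multiples of $R(t)$ and $\Delta R(t)$.*

*Proof:* (a) Let $s\ge1$ be an integer, and put $G=G(s)$ and $p=16G/s$. We construct a landscape with

$$t_0\le28s,\qquad t_q\ge\frac1{8p}. \tag{23}$$

If $p\ge1$, let $\Omega$ consist of $O$ and its neighbours, with all the neighbours optimal. Then $t_0=1$ and $t_q\ge1$, so (23) holds. Assume now that $p<1$.

We first choose the global minima. Run simple random walk from $O$ up to time $s$, and let $\ell(X)$ count its visits to $X$. Then $E\ell(O)=G$. Counting pairs of times gives $E\sum_X\ell(X)^2\le2(s+1)G$. By Markov's inequality, with probability at least $1/2$ we have both

$$\ell(O)\le4G\qquad\text{and}\qquad\sum_X\ell(X)^2\le8(s+1)G .$$

On this event, the Cauchy–Schwarz inequality shows that the walk visits at least $(s+1)/(8G)\ge2/p$ configurations. At least $1/p$ of them differ from $O$.

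Put each $Y$ with $0<d_{OY}\le s$ into a set $Z$ independently with probability $p$. Given $Z$, let $\psi(Z)$ be the probability that the walk hits $Z$ by time $s$ and has $\ell(O)\le4G$. Let $q(Z)=\sum_{Y\in Z}q_{OY}$. Then

$$E\psi(Z)\ge\tfrac12(1-e^{-1})\ge\tfrac14,\qquad Eq(Z)\le p .$$

Some $Z$ therefore has $\psi(Z)-q(Z)/(8p)\ge1/8$. Fix such a set. It satisfies

$$\psi(Z)\ge1/8,\qquad q(Z)\le7p . \tag{24}$$

We next choose the feasible set. Let $Q$ be simple random walk on $S$, modified so that at $O$ it moves with probability $p$ and otherwise waits. Let $\tau_Z$ be its hitting time of $Z$, and put

$$\beta=\frac s{s+1},\qquad v(X)=E^Q_X\,\beta^{\tau_Z}.$$

Condition on a trajectory of the underlying simple random walk in the event defining $\psi(Z)$. The conditional mean of $\tau_Z$ is then at most $s+4G/p=5s/4$. Jensen's inequality and (24) give

$$v(O)\ge\tfrac18\beta^{5s/4}\ge\tfrac18e^{-5/4}\ge\tfrac1{28}.$$

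Outside $Z$ we have $v=\beta Qv$, that is, $Qv-v=v/s$.

Let $\Omega$ be the connected component of $O$ in $\{X:v(X)\ge v(O)\}$. It is finite, because $Z$ is finite and $v(X)\le\beta^{\operatorname{dist}(X,Z)}$. Give $O$ weight 1, the points of $Z\cap\Omega$ weight 2, and all other points of $\Omega$ weight $p$.

For $X\in\Omega\setminus Z$, we claim that

$$P_0v(X)-v(X)\ \ge\ \sum_{Y\in\Omega}Q(X,Y)\big(v(Y)-v(X)\big)\ \ge\ Qv(X)-v(X)\ \ge\ \frac1{28s}. \tag{25}$$

If $X\ne O$, every feasible move from $X$ is accepted, so the first inequality is an equality. If $X=O$, it holds because $P_0(O,Y)\ge Q(O,Y)$ and $v(Y)\ge v(O)$ for all $Y\in\Omega\setminus\{O\}$. The second inequality holds because an infeasible neighbour $Y$ of $X$ has $v(Y)<v(O)\le v(X)$.

By (25), the maximum of $v$ on $\Omega$ is attained in $Z$, so $S^*=Z\cap\Omega$. Since $0\le v\le1$, (25) also shows that SSA has $E_X\tau\le28s$ for every $X\in\Omega$. On the other hand, by (24), the chain $P_q$ leaves $O$ with probability at most $p+q(Z)\le8p$. Now (2) gives (23).

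For $t\ge28$, take $s=\lfloor t/28\rfloor\ge t/56$. Then

$$W_q(t)\ge\frac s{128\,G(s)}\ge\frac t{7168\,G(t)} .$$

For $t<28$, the bound follows from $W_q(t)\ge1$.

(b) Write $H=H(L)$, and suppose $t_0\le t$. Since $K_g\succeq K_0/2$, we have $t_g\le2t$. By Proposition 5.2, $\sigma_g(t)\ge H/12$, so Theorem 4.1(a) gives $t_g\le1728\,t/H$. Together these give $(1+3H)\,t_g\le5186\,t$. By Proposition 5.1,

$$t_g\le16\cdot5186\,\Delta\,\frac t{G(t)}\le2^{17}\Delta\,\frac t{G(t)} .$$

Q.E.D.

### 5.3 Corollaries

Recall that the graph is *recurrent* if $G(t)\to\infty$, and *transient* otherwise.

**Corollary 5.1** *Let the configuration graph be infinite and vertex-transitive. If it is transient, there is a constant $c>0$ such that $W_q(t)\ge ct$ for all $q$ and $t$. If it is recurrent, there is a single generation function $g$ with $W_g(t)=o(t)$.*

*Proof:* The first assertion follows from Theorem 5.1(a). In the recurrent case, $H(L)\to\infty$ by Proposition 5.1. Choose $L_i$ with $H(L_i)\ge4^i$, and put $g=\sum_{i\ge1}2^{-i}h_{L_i}$. By Proposition 5.2, $\sigma_g(t)\ge2^i/6$ once $t\ge L_i^2$. Now apply Theorem 4.1(a).

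Q.E.D.

The generation function of Theorem 5.1(b) depends on $t$. This dependence cannot be removed.

**Corollary 5.2** *On an infinite recurrent vertex-transitive graph, every fixed generation function $g$ satisfies $W_g(t)/R(t)\to\infty$ as $t\to\infty$.*

*Proof:* By Theorems 4.1(a) and 5.1(a), every generation function $g'$ has $\sigma_{g'}(t)\le CG(t)$, with $C$ an absolute constant.

For $m\ge1$, let $\epsilon_m=\sum_{Y\ne O}\min\{g(d_{OY}),g(m)\}$. The graph is infinite, so $g(m)\to0$, and $\epsilon_m\to0$ by dominated convergence. If $\epsilon_m>0$, then $\min\{g,g(m)\}/\epsilon_m$ is a generation function. Whether or not $\epsilon_m$ vanishes, it follows that

$$\sqrt{\sigma_g(t)}\le m+\sqrt{\epsilon_m\,C\,G(t)} .$$

Let $t\to\infty$ and then $m\to\infty$. This gives $\sigma_g(t)=o(G(t))$. The claim follows from (19) and (20).

Q.E.D.

We can now compare the densities considered in [3]. There, a length $k$ is drawn with probability proportional to $f(k)$, and a configuration is then chosen uniformly at distance $k$. We take these densities with fixed scale parameters and no upper limit on the length.

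**Corollary 5.3** *On $\mathbb Z^d$, for $t\ge16d$, the guaranteed speed-up has the orders given below. The constants depend only on $d$ and on the scale parameter.*

| Generation of moves | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Uniform in the ball of radius $m\le\sqrt t$ | $m$ | $1$ | $m^{2-d}$ |
| Normal or exponential | $1$ | $1$ | $1$ |
| Cauchy | $\log^2t$ | $1$ | $1$ |
| Stable with index $1/2$ | $t^{1/4}$ | $1$ | $1$ |
| $f(k)=1/k$ for $k\le\sqrt t$, and $0$ beyond | $\sqrt t/\log t$ | $\log t$ | $1/\log t$ |
| Best possible | $\sqrt t$ | $\log t$ | $1$ |

*Proof:* The spheres of $\mathbb Z^d$ have non-decreasing sizes of order $k^{d-1}$, so each of the first five rows defines a generation function. In the first row, $g(k)$ has order $m^{-d}$ for $k\le m$. In the second, it decays at least exponentially. In the next three, it has order $k^{-d-1}$, $k^{-d-1/2}$ and $k^{-d}/\log t$ respectively, the last for $k\le\sqrt t$. Substitute these in (5) and use Theorem 4.2.

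The last row follows from Theorem 5.1, since $G(t)$ has order $\sqrt t$, $\log t$ and $1$ in the three cases [21].

Q.E.D.

The constant in Theorem 5.1(a) is absolute, so the bound is also informative in spaces of large degree.

**Corollary 5.4** *On the hypercube $\{0,1\}^N$, every generation probability satisfies $W_q(t)\ge2^{-16}\,t$ for all $t\le2^N$.*

*Proof:* The spectral measure $\mu$ has mass $\binom Nj2^{-N}$ at $2j/N$. By (21) and the inequality $1/j\le2/(j+1)$,

$$G(t)\le\frac{t+1}{2^N}+\sum_{j=1}^N\binom Nj2^{-N}\frac Nj\le2+\frac{4N}{N+1}\le8 .$$

Now apply Theorem 5.1(a).

Q.E.D.

## 6 Conclusion

This paper determines, up to factors depending on the degree, the speed-up that an extended neighbourhood can guarantee at a fixed temperature. For a non-increasing generation function it is the quantity (5). For the best generation probability on a vertex-transitive graph it is the expected number of visits $G(t)$.

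On lattices, this gives a worst-case form of Yao's claim. Uniform extension to a radius $m\le\sqrt t$ gains a factor of order $m$ on the line and loses at most a constant factor in the plane. From dimension three on, it can lose a factor of order $m^{d-2}$, even when the minimum is far away. The best choices are a uniform ball of radius $\sqrt t$ on the line and harmonic move lengths in the plane. In higher dimensions, SSA is already optimal in order. These statements concern the worst case and leave room for large gains on particular problems, such as the experimental gains reported in [3].

Corollary 5.2 gives a reason to use the dynamic generation probabilities of [3]. However, the range of the optimal generation function grows with $t$. By (2), $t_0\to\infty$ as $T\to0$ whenever there is a strict local minimum that is not global. The worst-case criterion therefore favours widening the neighbourhood during cooling, whereas [3] recommends narrowing it.

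Two questions remain open. One is whether the factor $\Delta$ in Theorem 5.1(b) can be removed, which may need generation probabilities that are not functions of distance. The other is to find the optimal guarantee for a complete cooling schedule, where the chain need not be close to equilibrium.
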